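# Power-Mean Rigidity and Stability of Order-Invariant Density Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that fuses probability densities two at a time should report the same density under every merge schedule. We determine all protocols with this property under two conditions: a merge keeps the odds of any two states between the odds of its inputs, and a source repeated sufficiently often prevails. Messages may carry arbitrary side information, and no smoothness or functional form is assumed. If the inputs can vary freely on every four states, such a protocol is order-invariant exactly when it computes a normalized weighted power mean with a fixed exponent. The statement fails on three states. The characterization is also stable. When the influence of a message is comparable to its carried mass, the worst-case aggregation-order variation equals, up to a constant factor, the uniform distance to the family of power pools. The constant depends on neither the number of sources nor the state space. Consequences include a joint characterization of linear and logarithmic pooling and an impossibility theorem for Gaussian mixtures of bounded size.

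## 1 Introduction

Sensor networks, forecast ensembles, and distributed Bayesian computations combine many local densities into one [5, 10]. The combination is often assembled from binary merges, and the communication pattern decides which merges take place.

The schedule can change the answer. Three sources already give different results when $(s_1\odot s_2)\odot s_3$ and $s_1\odot(s_2\odot s_3)$ report different densities. Thapa [14] calls this discrepancy aggregation-order variation and computes its leading local term for mass-carrying $f$-divergence balancing. That work shows that recalibrating the scalar masses does not remove the term, and it cancels the term asymptotically by carrying additional coefficients. Two general questions follow. If messages may carry anything at all, which fusion rules have no order variation? If the variation is only small, what must the rule look like?

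Some condition is needed to tie a merge to its inputs, since otherwise each node could forward all its sources and report any symmetric function of them. Our main condition is that, for any two states $i$ and $j$, the fused odds $q(i)/q(j)$ lie between the odds of the two inputs. Every rule that selects a point on the mixture segment or on the exponential segment has this property, however the point is selected. Divergence balancing and Chernoff fusion are examples. The condition is much weaker than membership in either segment: on a finite space, two generic inputs leave a full-dimensional set of permitted outputs.

Order invariance nevertheless reduces these possibilities to the power pools
$$q\ \propto\ \Big(\sum_s\omega(s)\,q_s^{\beta}\Big)^{1/\beta},$$
where $\beta=1$ gives linear pooling and the limit $\beta=0$ gives logarithmic pooling.

**We make three contributions.** First, we characterize power pools as the order-invariant protocols that satisfy odds betweenness and a repetition condition on a rich domain. In particular, whatever side information such a protocol uses can be replaced by one positive number. Second, we prove that the worst-case order variation of a regular protocol is equivalent to its distance from the power pools, uniformly in the number of sources and in the state space. Third, we apply the characterization to additive masses, divergence balancing, and Gaussian mixtures, and we show that four states are necessary.

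**The sections proceed as follows.** Section 2 reviews earlier results, and Section 3 defines protocols and their order variation. Section 4 represents odds comparisons by linear functionals. Section 5 proves the characterization, and Section 6 gives consequences and counterexamples. Section 7 proves stability, and Section 8 concludes. Appendix A proves the main estimate used in Section 7.

## 2 Related Work

Thapa, Darijani, Beyerer, and Staab [15] show that order invariance forces linear pooling among continuous segment-valued rules with additive weights and coefficients that depend only on the weights. They note that logarithmic pooling and endpoint-dependent rules lie outside their theorem. Thapa [14] expands the order variation of divergence balancing for a fixed number of nearby inputs. We allow outputs off the segment, endpoint dependence, and arbitrary messages, and our bound is nonasymptotic.

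Billot, Gilboa, Samet, and Schmeidler [2] obtain weighted linear averaging when the belief for a union of databases lies on the segment between the beliefs for its parts. Hamze Bajgiran and Owhadi [7] extend this result. These are the closest representation theorems, and their segment axiom corresponds to fixing $\beta=1$ in advance. Neyman and Roughgarden [11] axiomatize the infinite-dimensional class of quasi-arithmetic pools using associativity, additive weights, continuity, and monotonicity. We derive the curves along which densities are averaged and find that one real parameter determines them.

Linear and logarithmic pools have classical separate characterizations [5]. One of them obtains logarithmic pooling by comparing odds across different pairs of states [4], whereas our condition treats one pair at a time. Power pools arise as minimizers of $\alpha$-divergences [1, 10], and Koliander et al. [10] list several axioms that they satisfy. We know of no earlier derivation of this family from order invariance and odds betweenness, in exact or approximate form.

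Several proof ideas are borrowed. Separation of sets closed under concatenation follows Young [16] and Gilboa and Schmeidler [6], and the triangle relation below is a version of the Jacobi identity in [6]. Páles [12] represents scalar means by threshold functionals. The resulting incidence configurations resemble the realizations of gain graphs studied by Zaslavsky [17]. The final functional equation is the one for homogeneous quasi-arithmetic means [8], and its approximate version uses the doubling idea of Hyers [9]. We prove all of these steps in the form needed here.

## 3 Fusion Protocols

We first define protocols with unrestricted messages and state the conditions used below.

Let $(\Omega,\mathcal F,\mu)$ be a measure space with at least four points. A density is an everywhere defined, strictly positive measurable function with integral one. The main cases are finite spaces and continuous densities on $\mathbb R^d$. Fix a reference density $p$, and define
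$$z_{ij}(q)=\log\frac{q(i)}{q(j)}-\log\frac{p(i)}{p(j)},\qquad d_H(q,q')=\sup_{i,j\in\Omega}|z_{ij}(q)-z_{ij}(q')|.$$
Then $z_{ik}=z_{ij}+z_{jk}$. The distance $d_H$ is Hilbert's projective metric, which dominates total variation distance. For $R\in(0,\infty]$, the chart $\mathcal C_R$ consists of the densities with $|z_{ij}(q)|<R$ for all $i,j$. Small $R$ gives a local chart around $p$, and $R=\infty$ imposes no restriction.

**Definition 1.** A *protocol* consists of a set $S$ of messages, a reported density $q_s\in\mathcal C_R$ for each $s\in S$, and a merge $\odot:S\times S\to S$. The *outputs* of a finite nonempty multiset $A$ of messages are the densities reported at the roots of all binary trees whose leaves are the elements of $A$, in any order. We write $\operatorname{AOD}(A)$ for their $d_H$-diameter and set
$$\operatorname{AOD}^*=\sup_A\operatorname{AOD}(A).$$
The protocol is *order-invariant* if $\operatorname{AOD}^*=0$.

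As in [15], both the tree and the leaf order vary. The diameter in [14] fixes the leaf order. For a commutative rule on mass–density pairs with additive masses, either diameter vanishes identically exactly when the rule is associative.

We abbreviate $z_{ij}(q_s)$ to $z_{ij}(s)$ and write $s^n$ for the left-bracketed merge of $n$ copies of $s$. The two conditions are the following, for all $s,t\in S$ and $i,j\in\Omega$.

- **(H1) Odds betweenness.** The number $z_{ij}(s\odot t)$ lies in the closed interval with endpoints $z_{ij}(s)$ and $z_{ij}(t)$.
- **(H2) Repetition.** We have $z_{ij}(s^n\odot t)\to z_{ij}(s)$ as $n\to\infty$.

**Definition 2.** A protocol is *rich* if, for every four-point set $F\subseteq\Omega$, every $\xi\in\mathbb R^F$ with all $|\xi_i-\xi_j|<R$, and every $\eta>0$, some message $s$ satisfies $|z_{ij}(s)-(\xi_i-\xi_j)|<\eta$ for all $i,j\in F$.

The same property then holds on smaller sets, by repeating a coordinate of $\xi$.

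**Definition 3.** For $\beta\in\mathbb R$ and $\omega:S\to(0,\infty)$, the *power pool* $\Pi_{\beta,\omega}(A)$ is the normalization of
$$\left(\frac{\sum_{s\in A}\omega(s)q_s^\beta}{\sum_{s\in A}\omega(s)}\right)^{1/\beta},$$
read as the weighted geometric mean when $\beta=0$.

Sums count multiplicities. The mean is at most $\sum_{s\in A}q_s$, so it can be normalized. Put $\varphi_\beta(u)=(e^{\beta u}-1)/\beta$ and $\varphi_0(u)=u$. For any base point $o\in\Omega$, the equality $q=\Pi_{\beta,\omega}(A)$ is equivalent to
$$\varphi_\beta(z_{io}(q))=\frac{\sum_{s\in A}M(s)\,\varphi_\beta(z_{io}(s))}{\sum_{s\in A}M(s)}\quad\text{for all }i,\qquad M(s)=\omega(s)q_s(o)^\beta.\tag{1}$$

## 4 Threshold Functionals

We next express each comparison between fused odds and a threshold as the sign of a sum over the sources.

Let $\mathcal M$ be the additive semigroup of finite nonempty multisets of messages. It lies in the real vector space $V$ with basis $S$. A *functional* is a linear map $V\to\mathbb R$.

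For the next lemma, let $P,N\subseteq\mathcal M$ be disjoint and closed under addition. Let $e\in P$ and $d\in N$. Assume that, for each $s\in S$, we have $s+ne\in P$ and $s+nd\in N$ for all large $n$.

**Lemma 1.** *Some functional $\ell$ satisfies $\ell\ge0$ on $P$, $\ell\le0$ on $N$, and $\ell(e-d)=1$.*

*Proof.* Let $Q$ be the convex cone generated by $P$ and $-N$. It contains $n(e-d)\pm s$ for large $n$. Hence, for each $v\in V$, it contains $n(e-d)+v$ for large $n$.

Suppose that $d-e\in Q$. This says that a finite linear system with integer data has a nonnegative solution, so the system has a nonnegative rational solution. Clearing denominators gives an element of $P\cap N$, a contradiction.

Therefore $\rho(v)=\inf\{x\in\mathbb R:x(e-d)-v\in Q\}$ is finite and sublinear. The Hahn–Banach theorem gives a functional $\ell\le\rho$. Since $\rho(-v)\le0$ for $v\in Q$, we have $\ell\ge0$ on $Q$. Since $\rho(\pm(e-d))\le\pm1$, we have $\ell(e-d)=1$. ∎

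For the rest of this section, the protocol is rich, order-invariant, and satisfies (H1) and (H2). Let $z_{ij}(A)$ be the log-odds of the unique output of $A$. Merging $A$ and $B$ separately first gives
$$z_{ij}(A+B)\text{ lies between }z_{ij}(A)\text{ and }z_{ij}(B),\qquad z_{ij}(nA+B)\to z_{ij}(A).\tag{2}$$

Fix a linear order $\prec$ on $\Omega$, used only to break ties. For $i\prec j$ and $|u|<R$, choose messages $e,d$ with $z_{ij}(e)>u>z_{ij}(d)$. By (2), Lemma 1 applies to $P=\{z_{ij}\ge u\}$ and $N=\{z_{ij}<u\}$. Call the resulting functional $L_{ij}^u$, and set $L_{ji}^{-u}=-L_{ij}^u$. Then
$$\operatorname{sgn}L_{ij}^u(A)=\operatorname{sgn}(z_{ij}(A)-u)\qquad\text{whenever }z_{ij}(A)\ne u.\tag{3}$$
Indeed, $d+ne\in P$ and $e+nd\in N$ for large $n$. Together with $L_{ij}^u(e-d)=1$, this gives $L_{ij}^u(e)>0>L_{ij}^u(d)$. If $z_{ij}(A)>u$, then $nA+d\in P$ for large $n$, so $L_{ij}^u(A)>0$. The other sign follows in the same way.

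**Lemma 2.** *For distinct $i,j,k$ and $|u|,|v|,|u+v|<R$, there are $a,b>0$ such that*
$$L_{ik}^{u+v}=aL_{ij}^u+bL_{jk}^v.$$

*Proof.* Let $X=(L_{ij}^u,L_{jk}^v,L_{ki}^{-u-v})$. Suppose that all coordinates of $X(A)$ are positive. By (3), each log-odds is at least its threshold. Both triples sum to zero, so all three comparisons are ties. Positivity at these ties requires $i\prec j\prec k\prec i$, which is impossible. Similarly, the coordinates cannot all be negative.

The convex hull of $X(\mathcal M)$ also misses these two open orthants, since convex coefficients can be approximated by rationals and denominators cleared. Separation gives probability vectors $\pi,\pi'\in\mathbb R^3$ with
$$\pi\cdot X\le0\le\pi'\cdot X\quad\text{on }\mathcal M.$$

By richness and (3), $X$ attains all six nonconstant strict sign patterns. If $\pi\ne\pi'$, then $\pi-\pi'$ has entries of both signs, and one of these patterns gives $(\pi-\pi')\cdot X>0$, a contradiction. Thus $\pi=\pi'$ and $\pi\cdot X=0$. The patterns with one negative entry show that every entry of $\pi$ is positive. ∎

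For the next lemma, let $F\subseteq\Omega$ have at most four points, and let $\xi\in\mathbb R^F$ have all differences in $(-R,R)$. Let $\mathcal E$ be the edge set of a spanning tree on $F$. Let $k,l\in F$ be distinct, and let $u\in(-R,R)$ differ from $\xi_k-\xi_l$.

**Lemma 3.** *The functionals $L_{ij}^{\xi_i-\xi_j}$, $ij\in\mathcal E$, together with $L_{kl}^u$, are linearly independent.*

*Proof.* On messages whose log-odds are close to the differences of $\xi$, the functional $L_{kl}^u$ has a fixed strict sign. Differences along the edges of a tree can be perturbed independently, so the other functionals attain every strict sign pattern on such messages.

Given a nontrivial linear relation, choose its overall sign so that the $L_{kl}^u$ term is nonnegative on these messages. Then choose one of them on which every other term with a nonzero coefficient is positive. The sum is positive, a contradiction. ∎

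Let $I=\mathbb Q\cap(-R,R)$. Fix $o\in\Omega$, and for $i\ne o$ let $E_i=\operatorname{span}\{L_{io}^u:u\in I\}$. The next lemma is where the fourth state is used.

**Lemma 4.** *Every $E_i$ has dimension two. There is a nonzero functional $M$ such that $E_i\cap E_j=\mathbb RM$ for all distinct $i,j\ne o$.*

*Proof.* For a three-point set $F$, let $E_F$ be the span of all $L_{ij}^u$ with distinct $i,j\in F$ and $u\in I$. We claim that $\dim E_F\le3$.

Write $F=\{1,2,3\}$, take $h=1/m<R$ with $m$ a positive integer, and let $W=\operatorname{span}\{L_{12}^0,L_{23}^0,L_{12}^h\}$. In Lemma 2, the span of any two of the functionals contains the third. Hence $W$ contains every $L_{ij}^0$.

If $W$ contains $L_{ij}^h$, it therefore contains $L_{ik}^h$ and $L_{kj}^h$. These moves connect all ordered pairs, so $W$ contains every $L_{ij}^h$. Induction with Lemma 2 and antisymmetry then show that it contains every $L_{ij}^{nh}$ with $|nh|<R$. Any finite subset of $I$ lies in one such grid, which proves the claim.

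Now let $o,i,j,k$ be distinct, and let $0\ne h\in I$. By Lemma 3, the functionals
$$L_{io}^0,\quad L_{jo}^0,\quad L_{ko}^0,\quad L_{io}^h$$
are independent. Thus $E_{\{o,i,j\}}+E_{\{o,i,k\}}$ has dimension at least four, and the intersection of these two spaces has dimension at most two. The intersection contains $E_i$, so $\dim E_i=2$.

The same facts give $\dim(E_i+E_j)=3$ and $\dim(E_i+E_j+E_k)\ge4$. Hence the pairwise intersections are lines. If $E_i\cap E_j\ne E_i\cap E_k$, then $E_i\subseteq E_j+E_k$, contradicting the last dimension bound. Intersections that share an index therefore coincide, and so all of them coincide. ∎

## 5 Power Pools

The common functional $M$ will supply the weights, and the triangle relation will determine how the odds are averaged. The following theorem concerns a rich protocol on a chart of any radius $R\in(0,\infty]$.

**Theorem 5.** *The following statements are equivalent.*

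1. *The protocol is order-invariant and satisfies (H1) and (H2).*
2. *There are $\beta\in\mathbb R$ and $\omega:S\to(0,\infty)$ such that every output of every multiset $A$ equals $\Pi_{\beta,\omega}(A)$.*

*In this case, $\beta$ is unique, $\omega$ is unique up to a constant factor, and*
$$\omega(s\odot t)\,q_{s\odot t}^\beta=\omega(s)\,q_s^\beta+\omega(t)\,q_t^\beta.\tag{4}$$

*Proof.* Statement 2 gives order invariance directly. It gives (H1) and (H2) by (1), applied with base point $j$.

Assume statement 1, and set $D_i=L_{io}^0$. Let $i,j\ne o$ be distinct and $u\in I$. Lemma 3 with $\xi_i=u$ and $\xi_j=\xi_o=0$ shows that $L_{io}^u\notin E_j$. In particular, $L_{io}^u$ is not a multiple of $M$. Thus $D_i,M$ form a basis of $E_i$, the functionals $D_i,D_j,M$ are independent, and
$$L_{io}^u=c_i(u)\{D_i-\psi_i(u)M\},\qquad c_i(u)\ne0.\tag{5}$$
Here $c_i(0)=1$ and $\psi_i(0)=0$. Lemma 3 also gives $\psi_i(u)\ne0$ for $u\ne0$.

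For $u,v,u+v\in I$, Lemma 2 gives $a,b>0$ with
$$aL_{ij}^u=c_i(u+v)\{D_i-\psi_i(u+v)M\}-b\,c_j(v)\{D_j-\psi_j(v)M\}.$$
Taking $u=0$ and comparing the $D_i$-coordinates shows that the sign of $c_i(v)$ does not depend on $v$. Hence all $c_i(v)$ are positive.

Scale $L_{ij}^u$ so that its $D_i$-coordinate is one, and denote its $D_j$-coordinate by $-a_{ij}(u)$. Then $a_{ij}(u)>0$. The $M$-coordinate cannot depend on $v$, so comparison with $v=0$ yields
$$\psi_i(u+v)=\psi_i(u)+a_{ij}(u)\psi_j(v).$$
At $u=0$, this says that the $\psi_i$ are positive multiples of each other. After rescaling the $D_i$ by positive constants, (5) holds with a common function $\psi$, and
$$\psi(u+v)=\psi(u)+a(u)\psi(v),\qquad a(u)>0.\tag{6}$$

Exchanging $u$ and $v$ gives $(a(u)-1)\psi(v)=(a(v)-1)\psi(u)$. Every pair $u,v\in I$ of opposite signs is permitted, so $a=1+\gamma\psi$ for a constant $\gamma$.

If $\gamma=0$, then $\psi$ is additive on $I$, and hence linear. If $\gamma\ne0$, then (6) gives $a(u+v)=a(u)a(v)$, so $a(u)=e^{\beta u}$ on $I$ for some $\beta\ne0$. In both cases, $\psi$ is a nonzero multiple of some $\varphi_\beta$. Replacing $M$ by a nonzero multiple, we may assume $\psi=\varphi_\beta$.

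By (3) and (5), the number $D_i(A)-\varphi_\beta(u)M(A)$ is positive for $u\in I$ below $z_{io}(A)$ and negative for $u\in I$ above it. The function $\varphi_\beta$ is continuous and strictly increasing, and $|z_{io}(A)|<R$. Therefore
$$M(A)>0\qquad\text{and}\qquad D_i(A)=\varphi_\beta(z_{io}(A))\,M(A).$$
Apply this identity to $A$ and to each of its elements. Linearity of $D_i$ and $M$ gives (1), which proves statement 2 with $\omega(s)=M(s)q_s(o)^{-\beta}$.

To prove (4), choose a message $r$ and a point $i$ with $z_{io}(r)\ne z_{io}(s\odot t)$. The multisets $\{s,t,r\}$ and $\{s\odot t,r\}$ have the same output. By (1), $M(s\odot t)=M(s)+M(t)$. This is (4) at $o$, and (1) holds for every base point.

For uniqueness, choose $s,t$ such that $\log(q_t/q_s)$ takes values $y_1<y_2<y_3$ at three points $1,2,3$. With $\theta=\omega(t)/(n\omega(s))$,
$$z_{ij}(ns+t)-z_{ij}(s)=\theta\{\varphi_\beta(y_i)-\varphi_\beta(y_j)\}+O(\theta^2).$$
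Consequently,
$$\lim_{n\to\infty}\frac{z_{32}(ns+t)-z_{32}(s)}{z_{21}(ns+t)-z_{21}(s)}=\frac{\int_{y_2}^{y_3}e^{\beta(y-y_2)}\,dy}{\int_{y_1}^{y_2}e^{\beta(y-y_2)}\,dy}.\tag{7}$$
The right side is strictly increasing in $\beta$, so the protocol determines $\beta$. Formula (1) then determines $\omega(t)/\omega(s)$ whenever $q_s\ne q_t$. Two messages with the same density can be compared through a third. ∎

By (4), the pair $(\omega(s),q_s)$ can be updated from the corresponding pairs of the inputs. No other content of a message affects any reported density.

## 6 Masses and Mixtures

We now apply Theorem 5 to the protocol classes of [14, 15] and then test its hypotheses.

Let $\Omega$ be finite with counting measure. A *mass-carrying protocol* has as messages all pairs $(G,q)$ with $G>0$ and $q$ a density, and it adds masses at each merge. It is *neutral* if it commutes with permutations of $\Omega$. It is *split-invariant* if, whenever both inputs have the same conditional distribution $(x,1-x)$ on a pair of states, the fused probabilities of the other states do not depend on $x$. The next corollary concerns a mass-carrying protocol that satisfies (H1) and (H2).

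**Corollary 6.** *The protocol is order-invariant if and only if it is the logarithmic pool with weights $G$, or a power pool with $\beta\ne0$ and*
$$\omega(G,q)=\frac{G}{\sum_ic_i\,q(i)^\beta}\tag{8}$$
*for a nonzero vector $c\ge0$. The only neutral, split-invariant cases are the linear and logarithmic pools with weights $G$.*

*Proof.* Assume order invariance. By (H1), $(G,q)\odot(G',q)=(G+G',q)$. By (4), the map $G\mapsto\omega(G,q)$ is additive and positive, and hence linear.

For $\beta\ne0$, the map $\Psi(s)=\omega(s)q_s^\beta$ is therefore a bijection onto $(0,\infty)^\Omega$ that turns merging into addition. The function $G\circ\Psi^{-1}$ is additive and positive on an open convex cone, so it is linear. Its coefficients are nonnegative, which gives (8).

For $\beta=0$, use $\Psi(s)=\omega(s)\big(1,(z_{io}(s))_{i\ne o}\big)$, whose range is an open half-space. A linear function that is positive there is a multiple of the first coordinate, so $\omega$ is proportional to $G$. Conversely, for each of the stated rules, $\Psi$ turns merging into addition.

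Suppose that $\beta\ne0$ and that the protocol is neutral and split-invariant. Uniqueness of $\omega$ makes $c$ constant. Split the pair $\{1,2\}$. Let $m,m'$ be its probabilities under the two inputs, and let $b,b'$ be the sums of $q(i)^\beta$ over the other states. The ratio of the weights is
$$\frac{G'}{G}\cdot\frac{b+m^\beta g(x)}{b'+(m')^\beta g(x)},\qquad g(x)=x^\beta+(1-x)^\beta.$$
Choose inputs with different odds on $\{3,4\}$ and with $b/m^\beta\ne b'/(m')^\beta$. The fused odds on $\{3,4\}$ determine the displayed ratio, so $g$ is constant. Thus $\beta=1$. The linear and logarithmic pools do have both properties. ∎

The last assertion parallels the fact that the mixture and exponential connections are the flat members of Čencov's invariant family [3]. Here no differentiability is assumed.

Next let $f:(0,\infty)\to\mathbb R$ be convex and $C^2$ near $1$, with $f(1)=f'(1)=0<f''(1)$, and let $D_f(r\|q)=\int qf(r/q)\,d\mu$. The balancing protocol of [14] merges $(G,r)$ and $(G',r')$ into $(G+G',q)$, where
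$$q=(1-\lambda)r+\lambda r',\qquad G^2D_f(r\|q)=(G')^2D_f(r'\|q).\tag{9}$$
For $r\ne r'$, convexity makes the two sides strictly monotone in opposite directions, so $\lambda$ is unique.

On a chart of finite radius, all density ratios lie in $[e^{-2R},e^{2R}]$, where $f(x)$ is comparable to $(x-1)^2$. The ratio of the two divergences is then comparable to $\lambda^2/(1-\lambda)^2$. Hence $\lambda/(1-\lambda)$ is comparable to $G'/G$, with constants depending only on $f$ and $R$. On finite $\Omega$, any two densities lie in such a chart, so (H2) holds as well as (H1).

The expansion in [14] detects no order variation when $f'''(1)=0$. The next corollary covers that case too. Because the rule is segment-valued, its reduction to linear averaging could also be based on [2].

**Corollary 7.** *On a finite space with at least four points, the protocol (9) is order-invariant if and only if $D_f$ is a constant multiple of Pearson's divergence $\chi^2(r\|q)=\sum_i(r(i)-q(i))^2/q(i)$.*

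*Proof.* For Pearson's divergence, (9) gives $\lambda=G'/(G+G')$, which is linear pooling.

Conversely, assume order invariance. Outputs lie on mixture segments, so the limit (7) takes its value for $\beta=1$. If $G=G'$ and $r'\ne r$ is a transposition of $r$, symmetry gives $\lambda=1/2$. Hence $c$ in (8) is constant, and $\lambda=G'/(G+G')$ at every merge.

Given densities $q$ and $r'$, take $r=q-x(r'-q)$, $G=1$, and $G'=x$ for small $x>0$. The output is $q$, so $D_f(r\|q)=x^2D_f(r'\|q)$. Dividing by $x^2$ and letting $x\to0$ gives $D_f(r'\|q)=\tfrac12f''(1)\chi^2(r'\|q)$. ∎

For the next corollary, let $\Omega=\mathbb R$, and let the reported densities be exactly the mixtures of at most $k$ Gaussians. Messages may again carry any side information.

**Corollary 8.** *An order-invariant protocol satisfying (H1) and (H2) exists for $k=1$ and for no finite $k\ge2$.*

*Proof.* Logarithmic pooling works for $k=1$. Let $k\ge2$, and prescribe positive values at $x_1<x_2<x_3<x_4$. There is a scaled Gaussian of variance $\sigma^2$ that takes the prescribed values at $x_1,x_2$. Its values at $x_3,x_4$ tend to zero as $\sigma\to0$. Adding a similar Gaussian for $x_3,x_4$ proves richness with $R=\infty$. Thus Theorem 5 applies.

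Let $g_a$ be the density of $\mathcal N(a,1)$. If $\beta=0$, pooling $g_0$ and $(g_0+g_1)/2$ gives a multiple of $g_0(x)(1+ce^x)^\tau$ with $c>0$ and $0<\tau<1$. If $\beta\ne0$, pooling $g_0$ and $g_1$ gives a multiple of $g_0(x)(1+ce^{\beta x})^\tau$ with $\tau=1/\beta$.

In each case, the logarithmic derivative has a complex pole with residue $\tau$. Gaussian mixtures are entire, so $\tau$ must be a positive integer. Hence $\beta=1/m$ for an integer $m\ge1$.

The pool of $g_0,\dots,g_k$ is then a multiple of $g_0(x)\big(\sum_{a=0}^kc_ae^{ax/m}\big)^m$ with all $c_a>0$. This is a positive combination of $mk+1$ distinct Gaussians. Finite Gaussian mixtures are identifiable [13], so it has no representation with at most $k$ components. ∎

**Example 1 (three states).** Let the messages be triples $(a,b,c)$ with $a,c>0$ and $b\in\mathbb R$, merged by addition. Report the density on $\{1,2,3\}$ whose odds $x=q(1)/q(2)$ and $y=q(2)/q(3)$ are the positive solution of
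$$xy=a/c,\qquad x-y=b/c.$$
Every density is reported by some message, and order invariance and (H2) hold. For $\lambda>0$, the signs of $x-\lambda$, $y-\lambda$, and $xy-\lambda$ are those of
$$a+b\lambda-c\lambda^2,\qquad a-b\lambda-c\lambda^2,\qquad a-c\lambda.$$
These expressions are linear in the message, so (H1) holds.

Merging two distinct points of the curve $x=y$ gives a third point of that curve, and the same is true of $x=y+1$. A power pool makes inputs and output collinear in the coordinates $(x^\beta,y^{-\beta})$, or in $(\log x,\log y)$ when $\beta=0$. The first curve is a hyperbola in the former coordinates, and the second is strictly convex in the latter. The protocol is therefore not a power pool.

**Example 2 (the two conditions).** On a finite space, merge positive vectors by their pointwise maximum and report their normalizations. This protocol is rich, is order-invariant, and satisfies (H1), but it violates (H2).

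Conjugating linear pooling by a homeomorphism of the open simplex preserves richness, order invariance, and (H2). It violates (H1) if the homeomorphism fixes two densities and moves their midpoint outside one of their odds intervals. Thus neither condition can be dropped.

## 7 Stability

We now show that small order variation forces a protocol to be close to a single power pool on all inputs at once. Some quantitative form of (H2) is needed, because the maximum rule of Example 2 has no order variation and yet stays a positive distance from all power pools.

**Definition 4.** A protocol is *$K$-regular*, where $K\ge1$, if there is a mass $G:S\to(0,\infty)$ with $G(s\odot t)=G(s)+G(t)$ such that, for all $s,t,i,j$,
$$z_{ij}(s\odot t)=\frac{G(s)z_{ij}(s)+\kappa\,G(t)z_{ij}(t)}{G(s)+\kappa\,G(t)}$$
for some $\kappa\in[1/K,K]$, which may depend on $s,t,i,j$.

For example, the balancing protocol (9) is regular on every chart of finite radius. There, $e^{z_{ij}(q)}$ is the mean of $e^{z_{ij}(r)}$ and $e^{z_{ij}(r')}$ with weights $(1-\lambda)r(j)$ and $\lambda r'(j)$. The ratio of these weights is comparable to the ratio of the masses, and the exponential is bi-Lipschitz on $[-R,R]$.

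Define the distance from a protocol to the power pools by
$$\Delta=\inf_{\beta,\omega}\ \sup_{A\in\mathcal M}\ \sup_{q\text{ an output of }A}d_H\big(q,\Pi_{\beta,\omega}(A)\big).$$
The next theorem concerns a rich, $K$-regular protocol on a chart of finite radius.

**Theorem 9.** *There is a constant $C(K)$, depending only on $K$, such that*
$$\tfrac12\operatorname{AOD}^*\ \le\ \Delta\ \le\ C(K)\operatorname{AOD}^*.$$

The lower bound is the triangle inequality. For the upper bound, we first normalize the problem.

The hypotheses and the averaging formula in (1) involve only the numbers $z_{ij}$. They keep their form when all these numbers are multiplied by a positive constant and $\beta$ is divided by it. We may therefore take $R=3$. Let $\delta>0$ be any upper bound for $\operatorname{AOD}^*$. Since $\Delta\le6$, we may assume that $\delta$ is smaller than a constant depending on $K$.

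From now on, $c$ and $C$ are positive constants depending only on $K$, as are all implied constants. We write $x\asymp1$ for $c\le x\le C$. Extend $G$ additively to multisets. For a functional $\ell$, put
$$\ell[A]=\ell(A)/G(A),\qquad\|\ell\|=\sup_{A\in\mathcal M}|\ell[A]|.$$
We write $x\approx y$ if $x-y=O(\delta)$, using this norm for functionals. A *test message* for prescribed log-odds on at most four points is a message that realizes them within $\delta$. Richness provides one whenever the prescribed values are consistent and lie in $(-3,3)$.

Choose one output of each $A$ and call its log-odds $z_{ij}(A)$. For positive integers $m,n$, put $\theta=nG(B)/(mG(A))$. These ratios are dense in $(0,\infty)$. Merging the copies of $A$ and the copies of $B$ separately first gives
$$\left|z_{ij}(mA+nB)-\frac{z_{ij}(A)+\kappa\theta\,z_{ij}(B)}{1+\kappa\theta}\right|\le\delta,\qquad \ell[mA+nB]=\frac{\ell[A]+\theta\,\ell[B]}{1+\theta},\tag{10}$$
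for some $\kappa\in[1/K,K]$.

The following proposition handles thresholds near the center of the chart. It is proved in Appendix A.

**Proposition 10.** *There are a number $|\beta|\le C$ and functionals $M$ and $D_i$, $i\in\Omega$, of norm at most $C$, with $D_o=0$, such that*
$$T_{ij}^u=D_i-e^{\beta u}D_j-\varphi_\beta(u)M$$
*has the following property. For all $i\ne j$, $|u|\le\frac12$, and $A\in\mathcal M$,*
$$T_{ij}^u[A]=\lambda\,(z_{ij}(A)-u)+O(\delta)\quad\text{for some }\lambda\asymp1.\tag{11}$$

*Proof of Theorem 9.* The functionals $T_{ij}^u$ are defined for all real $u$, are Lipschitz in $u$ on $[-3,3]$, and satisfy
$$T_{ij}^{u+v}=T_{ik}^u+e^{\beta u}T_{kj}^v.\tag{12}$$
Let $H(r)$ be the assertion that $T_{ij}^u[A]\approx0$ whenever $u=z_{ij}(A)$ and $|u|\le r$. Proposition 10 gives $H(\frac12)$. We show that $H(r)$ implies $H(3r/2)$ for $r\ge\frac12$.

Let $u=z_{ij}(A)$ with $|u|\le3r/2$. Since $|u|<3$, we can choose a third point $k$ and a test message $t$ for $z_{ik}=z_{kj}=u/2$. Choose $m,n$ with $\theta=nG(t)/(mG(A))\in[100K,200K]$. For both $B=t$ and $B=mA+nt$, the choice of $t$ and (10) give
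$$|z_{ik}(B)|\le r,\qquad|z_{kj}(B)|\le r,\qquad z_{ij}(B)\approx u.$$
By $H(r)$ and (12), $T_{ij}^u[B]\approx0$ in both cases. Hence
$$T_{ij}^u[A]=(1+\theta)\,T_{ij}^u[mA+nt]-\theta\,T_{ij}^u[t]\approx0.$$
Five iterations cover the whole chart. Taking $j=o$ gives
$$D_i[A]\approx\varphi_\beta(z_{io}(A))\,M[A]\qquad\text{for all }A\text{ and }i.\tag{13}$$

Next fix $i\ne o$, write $z=z_{io}(A)$, and choose $u\in\{-\frac12,\frac12\}$ with $|z-u|\ge\frac12$. By (11) and (13),
$$\{\varphi_\beta(z)-\varphi_\beta(u)\}\,M[A]\approx\lambda(z-u).$$
Since $\varphi_\beta'\asymp1$ on $[-3,3]$, this gives $M[A]\asymp1$. In particular, $M(s)>0$ for every message $s$.

We may now divide (13) by $M[A]$. Doing so for $A$ and for each of its elements yields
$$\varphi_\beta(z_{io}(A))\approx\frac{D_i(A)}{M(A)}=\frac{\sum_{s\in A}D_i(s)}{\sum_{s\in A}M(s)}\approx\frac{\sum_{s\in A}M(s)\varphi_\beta(z_{io}(s))}{\sum_{s\in A}M(s)}.$$
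The last step averages the individual errors, so its constant does not depend on the size of $A$.

By (1), $z_{io}(A)$ is within $O(\delta)$ of the corresponding log-odds of one fixed power pool. The same holds for $z_{ij}=z_{io}-z_{jo}$. Every other output of $A$ is within $\delta$ of the chosen one, so $\Delta\le C\delta$. ∎

## 8 Conclusion

On rich domains, power pools are the only order-invariant protocols that respect odds and repetition. Additional carried data can change the weights of the sources but cannot produce another form of averaging. For regular protocols the conclusion is quantitative: up to a constant factor, the worst-case aggregation-order variation is the distance to this family. Any modification of divergence balancing that remains regular and has uniformly small variation must therefore approximate a power pool to the same order.

Three questions remain open here: the classification on three states, the classification without the repetition condition, and the optimal dependence of the stability constant on $K$.

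## Appendix A. Proofs for Section 7

We prove Proposition 10 with the conventions of Section 7. All thresholds in this appendix lie in $[-1,1]$.

### A.1 Threshold functionals

Fix an ordered pair $i\ne j$, write $z=z_{ij}$, and fix test messages $e$ and $d$ for $z=2$ and $z=-2$. For a threshold $u$, let $P$ and $N$ be the semigroups generated by $\{A:z(A)>u+\delta\}$ and $\{A:z(A)<u-\delta\}$.

An element of $P$ has an output with log-odds above $u+\delta$, obtained by merging each summand first. Thus $z>u$ on $P$. Likewise $z<u$ on $N$, so the two semigroups are disjoint.

Put $h=z(A)-u$, and let $\theta$ be the mass ratio in (10). For small $\delta$, that formula gives
$$mA+ne\in P\ \text{ if }\ \theta>2K(2\delta-h)_+,\qquad mA+nd\in P\ \text{ if }\ \theta<\frac{h-2\delta}{4K}.$$
The mirror statements hold with $P,e,d,h$ replaced by $N,d,e,-h$. Lemma 1 therefore applies, and its functional $\ell$ satisfies
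$$-2K(2\delta-h)_+\,\ell[e]\ \le\ \ell[A]\ \le\ 2K(2\delta+h)_+\,|\ell[d]|,$$
$$\ell[A]\ge\frac{h-2\delta}{4K}\,|\ell[d]|\ \text{ if }h>2\delta,\qquad \ell[A]\le\frac{h+2\delta}{4K}\,\ell[e]\ \text{ if }h<-2\delta.$$

The first line with $A=d$ and $A=e$ shows that $\ell[e]$ and $|\ell[d]|$ are comparable. They are not both zero, so we may normalize $\ell[e]=1$. Call this functional $L_{ij}^u$. The four bounds give $\|L_{ij}^u\|\le C$ and
$$L_{ij}^u[A]=\lambda\,(z_{ij}(A)-u)+O(\delta)\quad\text{for some }\lambda\asymp1.\tag{A1}$$

### A.2 The triangle relation

For distinct $i,j,k$ and thresholds $u,v,u+v$, we claim that
$$L_{ik}^{u+v}\approx aL_{ij}^u+bL_{jk}^v\qquad\text{with }a,b\asymp1.\tag{A2}$$

Let $X=(L_{ij}^u,L_{jk}^v,-L_{ik}^{u+v})$. The closure $\mathcal K$ of $\{X[A]:A\in\mathcal M\}$ is bounded, and it is convex by (10). The three deviations $z_{ij}-u$, $z_{jk}-v$, and $u+v-z_{ik}$ sum to zero. By (A1), $\mathcal K$ misses $(C\delta,\infty)^3$ and $(-\infty,-C\delta)^3$. Separation gives probability vectors $\pi,\pi'$ with
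$$\pi\cdot x\le C\delta,\qquad\pi'\cdot x\ge-C\delta\qquad(x\in\mathcal K).$$

Take test messages whose deviations are the permutations of $\pm(\frac12,\frac12,-1)$. They give points of $\mathcal K$ with each nonconstant sign pattern and with all coordinates of size at least $c$. A pattern that agrees with the signs of $\pi-\pi'$ gives $c\|\pi-\pi'\|_1\le2C\delta$. Hence $\pi\cdot X\approx0$.

The pattern whose only negative entry is in position $l$ gives $c(1-\pi_l)-C\pi_l\le C\delta$. Thus every $\pi_l\asymp1$, which proves (A2).

### A.3 Approximate planes

For $i\ne o$, set $D_i=L_{io}^0$ and $Y_i=L_{io}^{-1}$. Let $o,i,j,k$ be distinct, and let $s_0$ be a test message for zero log-odds on these points. If $\|Y\|\le C$ and $Y[s_0]\asymp1$, then
$$\max(|x_0|,|x_1|,|x_2|,|x_3|)\le C\,\|x_0Y+x_1D_i+x_2D_j+x_3D_k\|.\tag{A3}$$
To see this, evaluate the four functionals at $s_0$ and at test messages for which $(z_{io},z_{jo},z_{ko})$ runs through the three standard basis vectors. By (A1), the resulting matrix is within $O(\delta)$ of a bounded triangular matrix with diagonal entries $\asymp1$. Its inverse is therefore bounded. In particular, (A3) holds for $Y=Y_i$.

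Fix $i\ne o$ and write $U^u=L_{io}^u$. Let $h>0$ and $u\pm h\in[-1,1]$. For a third point $k$, expand each of $L_{ik}^{u+h}$ and $L_{ik}^u$ in two ways by (A2):
$$a_1U^{u+h}+b_1L_{ok}^0\approx a_2U^u+b_2L_{ok}^h,\qquad a_3U^u+b_3L_{ok}^0\approx a_4U^{u-h}+b_4L_{ok}^h.$$
Eliminating $L_{ok}^h$ gives
$$(a_2b_4+a_3b_2)\,U^u\approx a_1b_4\,U^{u+h}+a_4b_2\,U^{u-h}+(b_1b_4-b_2b_3)\,L_{ok}^0.$$
Thus $U^u\approx\alpha U^{u+h}+\alpha'U^{u-h}+\sigma L_{ok}^0$, where $\alpha,\alpha'\asymp1$ and $|\sigma|\le C$.

Repeat this calculation with a fourth point $l$ in place of $k$, and eliminate $U^{u+h}$ between the two results. We obtain
$$xU^u+x'U^{u-h}+\sigma L_{ok}^0+\sigma'L_{ol}^0\approx0$$
with bounded coefficients. A test message for $(z_{io},z_{ok},z_{ol})=(u,0,0)$ gives $x'h\approx0$. A test message for $(u,1,0)$ then gives $\sigma\approx0$. Hence
$$U^u\approx\alpha U^{u+h}+\alpha'U^{u-h}.\tag{A4}$$
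All $U^u$ have the value one at the normalizing message $e$ of A.1. Therefore $\alpha+\alpha'\approx1$, and so $\alpha,\alpha'\le1-c$.

Let $\rho(u)$ be the distance from $U^u$ to $\operatorname{span}\{D_i,Y_i\}$, and let $\rho^*=\sup_{|u|\le1}\rho(u)\le C$. We have $\rho(-1)=0$, and (A4) with $u=0$ and $h=1$ gives $\rho(1)\le C\delta$.

For $|u|<1$, take $h=1-|u|$. One of $u\pm h$ is then an endpoint, so (A4) gives $\rho(u)\le(1-c)\rho^*+C\delta$. It follows that $\rho^*=O(\delta)$. Thus every $L_{io}^u$ is within $O(\delta)$ of a combination of $D_i$ and $Y_i$. Its coefficients are bounded by (A3).

### A.4 The common functional

For distinct $i,j\ne o$, relation (A2) gives $Y_i\approx aL_{ij}^0+bY_j$ and $D_i\approx a'L_{ij}^0+b'D_j$. Eliminating $L_{ij}^0$ yields
$$Y_i-x_{ij}D_i\approx y_{ij}Y_j+w_{ij}D_j,\tag{A5}$$
with bounded coefficients and $y_{ij}\asymp1$.

Fix two points $1,2\ne o$, and define $M=Y_1-x_{12}D_1$. For any other point $k\ne o$, put $M_k=Y_1-x_{1k}D_1$. Apply (A5) to the pairs $(1,2)$, $(1,k)$, and $(k,2)$. It shows that $M$ and $M_k$ are both within $O(\delta)$ of the span of $Y_2,D_2,D_k$. Their difference is a multiple of $D_1$, so (A3) gives $M_k\approx M$.

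Consequently, for every $i\ne o$,
$$M\approx y_iY_i+w_iD_i,\qquad y_i\asymp1,\quad|w_i|\le C.$$
Thus (A3) holds with $Y=M$, and A.3 gives $L_{io}^u\approx c_i(u)D_i-m_i(u)M$ with bounded coefficients.

Use (A2) to write $L_{io}^u\approx aL_{ij}^0+bL_{jo}^u$, and substitute $L_{ij}^0\approx(D_i-b'D_j)/a'$. Comparing $D_i$-coordinates by (A3) gives $c_i(u)\approx a/a'$, so $c_i(u)\asymp1$. With $\psi_i=m_i/c_i$, we obtain
$$L_{io}^u\approx c_i(u)\{D_i-\psi_i(u)M\}.\tag{A6}$$

Evaluation at $s_0$ gives $\psi_i(u)=\lambda u+O(\delta)$ for some $\lambda\asymp1$. In particular, $\psi_i(0)\approx0$ and $\psi_i(\frac12),\psi_i(1)\asymp1$. Divide $D_i$ and $\psi_i$ by $\psi_i(1)$, and multiply $c_i$ by the same number. This preserves (A3) and (A6) and arranges that $\psi_i(1)=1$.

### A.5 The functional equation

For distinct $i,j\ne o$ and thresholds $u,v,u+v$, relations (A2) and (A6) give
$$L_{ij}^u\approx\lambda\big\{D_i-aD_j-(\psi_i(u+v)-a\psi_j(v))M\big\},\qquad\lambda,a\asymp1.\tag{A7}$$
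Let $a_{ij}(u)$ be the value of $a$ for $v=0$. Comparing coordinates with that case by (A3) gives
$$\psi_i(u+v)\approx\psi_i(u)+a_{ij}(u)\psi_j(v).$$
Taking $u=0$ and $v=1$ gives $a_{ij}(0)\approx1$, and then $\psi_i\approx\psi_j$. With $\psi=\psi_1$, we have
$$\psi(u+v)\approx\psi(u)+a_{ij}(u)\psi(v)\qquad\text{for all distinct }i,j\ne o.$$

Compare this relation at $(u,\frac12)$ with the relation for the pair $(1,2)$ at $(\frac12,u)$. For $|u|\le\frac12$, the result is
$$a_{ij}(u)\approx1+\gamma\psi(u),\qquad\gamma=\frac{a_{12}(\frac12)-1}{\psi(\frac12)},\quad|\gamma|\le C.\tag{A8}$$
Hence $1+\gamma\psi(u)\asymp1$ on $[-\frac12,\frac12]$. For $u,v,u+v$ in this interval,
$$\psi(u+v)\approx\psi(u)+\psi(v)+\gamma\psi(u)\psi(v).$$

Let $g=\varphi_\gamma^{-1}$. Then $g'(x)=1/(1+\gamma x)$ and $g(x+y+\gamma xy)=g(x)+g(y)$. The function $\chi=g\circ\psi$ is therefore bounded on $[-\frac12,\frac12]$ and satisfies $\chi(u+v)\approx\chi(u)+\chi(v)$. Moreover, $\nu=2\chi(\frac12)\asymp1$.

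Put $\varepsilon(u)=\chi(u)-\nu u$ and $\varepsilon^*=\sup_{|u|\le1/2}|\varepsilon(u)|$. Approximate additivity and $\varepsilon(\frac12)=0$ give
$$\varepsilon(u)\approx\tfrac12\varepsilon(2u)\ \text{ on }[0,\tfrac14],\qquad\varepsilon(u)\approx-\varepsilon(\tfrac12-u)\ \text{ on }[\tfrac14,\tfrac12],\qquad\varepsilon(-u)\approx-\varepsilon(u).$$
Thus $\varepsilon^*\le\varepsilon^*/2+C\delta$, so $\chi(u)\approx\nu u$. Set $\beta=\gamma\nu$. For $|u|\le\frac12$, we conclude that
$$\psi(u)\approx\varphi_\gamma(\nu u)=\nu\,\varphi_\beta(u),\qquad a_{ij}(u)\approx e^{\beta u},$$
where the second relation uses (A8).

Replace $M$ by $\nu M$, and set $D_o=0$. Formula (A6), and formula (A7) with $v=0$, now give $L_{ij}^u\approx\lambda T_{ij}^u$ with $\lambda\asymp1$ whenever $i\ne o$, $j\ne i$, and $|u|\le\frac12$. Together with (A1), this proves (11) for $i\ne o$. The case $i=o$ follows from $T_{oj}^u=-e^{\beta u}T_{jo}^{-u}$. This proves Proposition 10. ∎
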